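\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\dd{{\rm d}}
\def\sgn{{\rm sgn}}
\def\fin{\hfill$\square$\bigskip}

\begin{document}
\title{On the Minimax Power of Goodness-of-Fit Tests for Stationary Ergodic Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a simple hypothesis on the trend of a stationary scalar diffusion process with known diffusion coefficient. The alternatives are ergodic, with no common bound on their mixing or smoothness. We show that no test is uniformly consistent against invariant laws at Cram\'er-von Mises distance at least $q<1/\sqrt3$ from the hypothetical one. If the usual limit theorem holds under the hypothesis, the asymptotic minimax power at size $\varepsilon$ is exactly $\varepsilon+(1-\varepsilon)\sqrt3\,q$. It is attained by the Cram\'er-von Mises and Kolmogorov-Smirnov type tests with continuous weights positive on the whole line. This follows from a bound of convolution type valid along arbitrary sequences of trends. For alternatives with a common tail bound we find the separation rate of the Kolmogorov-Smirnov test and, under a doubling condition on the hypothesis, the minimax rate, which can be polynomially faster.
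\end{abstract}

\section{Introduction}

For $n$ i.i.d. observations, the classical goodness of fit (GoF) tests detect every alternative that is far enough from the hypothesis. The Kolmogorov-Smirnov test is uniformly consistent against all distribution functions with $\sup_x|F(x)-F_0(x)|\geq q_n$ as soon as $\sqrt n\,q_n\to\infty$ (\cite{LR}, Section 14.2). Ermakov \cite{Er} gave necessary and sufficient conditions of uniform consistency for this test and for the Cram\'er-von Mises test. These results rest on the concentration of the empirical distribution function (EDF), which is uniform in $F$.

We ask what remains of this theory for a trajectory of the diffusion process
$$
\dd X_t=S(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\leq t\leq T,
$$
where no such concentration is available. The function $\sigma$ is known, continuous and positive. Let ${\cal S}$ be the set of trends satisfying the two standing conditions of \cite{K}.

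\medskip
${\cal ES}$. {\it $S$ is measurable and locally bounded, and $xS(x)+\sigma(x)^2\leq A_S(1+x^2)$ with some constant $A_S$.}

${\cal RP}$. {\it The function $\sigma(x)^{-2}\exp\{2\int_0^xS\sigma^{-2}\dd y\}$ can be normalized to a probability density $f_S$, and the scale function
$$
s_S(x)=\int_0^x\frac{\dd y}{\sigma(y)^2f_S(y)}
$$
maps the line onto itself.}
\medskip

We write $F_S$ both for the invariant law, whose density is $f_S$, and for its distribution function. Under $\Pb_S$ the process is stationary. The basic hypothesis is ${\mathscr H}_0:S=S_0$ with $S_0\in{\cal S}$, and the index $0$ refers to it. The class of tests of asymptotic size $\varepsilon\in(0,1)$ is denoted by ${\cal K}_\varepsilon$. The norm of $L_2(F_0)$ is $\|\cdot\|$ and the uniform norm is $\|\cdot\|_\infty$.

Let $\hat F_T(x)=T^{-1}\int_0^T1_{\{X_t<x\}}\dd t$ be the EDF and let $\hat f_T$ be its density, the local time estimator. Following Dachian and Kutoyants \cite{DK} and Kutoyants \cite{K}, we consider the statistics
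\begin{equation}\label{stat}
\begin{aligned}
K_T&=\sqrt T\,\|\hat F_T-F_0\|_\infty,&\quad \Delta_T&=T\int H\,(\hat F_T-F_0)^2\,\dd F_0,\\
\gamma_T&=\sqrt T\,\|g\,(\hat f_T-f_0)\|_\infty,&\quad \delta_T&=T\int h\,(\hat f_T-f_0)^2\,\dd F_0,
\end{aligned}
\end{equation}
and the sets of alternatives
\begin{align*}
{\cal F}_q&=\{S\in{\cal S}:\|F_S-F_0\|\geq q\},&&0<q<1/\sqrt3,\\
{\cal F}_q^\infty&=\{S\in{\cal S}:\|F_S-F_0\|_\infty\geq q\},&&0<q<1,\\
{\cal G}_r&=\{S\in{\cal S}:\|f_S-f_0\|\geq r\},&&r>0.
\end{align*}

Let us recall what is known. Limit theorems for $\hat F_T$ and $\hat f_T$ under a fixed trend are given in \cite{Neg}, \cite{Kut04}, \cite{VZ}. The papers \cite{DK}, \cite{NN}, \cite{K}, \cite{K13}, \cite{KK} study limits of test statistics under the hypothesis and consistency against a fixed alternative. Brutsche and Rohde \cite{BR} obtain sharp minimax results for H\"older deviations of the trend on a compact interval. Their alternatives satisfy a restoring condition $\sgn(x)S(x)\leq-\gamma$, $|x|\geq A$, with common constants. In Section 6 of \cite{K} it is stated without proof that the tests based on $\Delta_T$ and $\delta_T$ are uniformly consistent on ${\cal F}_q$ and ${\cal G}_r$ respectively.

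Our aim is to find the power that can in fact be guaranteed. It turns out that no test is uniformly consistent on these sets. If the usual limit theorem holds under ${\mathscr H}_0$, the asymptotic minimax powers on ${\cal F}_q$, ${\cal F}_q^\infty$ and ${\cal G}_r$ are
$$
\varepsilon+(1-\varepsilon)\sqrt3\,q,\qquad \varepsilon+(1-\varepsilon)\,q,\qquad \varepsilon,
$$
whatever $S_0$ and $\sigma$ are. Each of the four tests, with a weight continuous and positive on the whole line, attains all these values at once (Proposition \ref{P2}).

The upper bound on the power is elementary: one hides mass in a region which the trajectory does not reach. Arguments of this kind are familiar from Bahadur and Savage \cite{BS} and from the testing of Markov chains \cite{DDG}. The main work is to show that an alternative can do nothing worse, even if its trend is unbounded in $T$, oscillates, or creates traps and barriers. This is Proposition \ref{P1}. Like H\'ajek's convolution theorem \cite{Ha}, its proof splits off an independent Gaussian term, but no contiguity is assumed. In Proposition \ref{P3} we restrict only the tails of $F_S$ and find the separation rates. Proposition \ref{P4} shows that stationarity cannot simply be dropped.

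\section{Crossings of an interval}

Fix $S\in{\cal S}$ and write $s=s_S$. Let $\tau_a$ be the hitting time of $a$ and $\Ex^x$ the expectation for the process started at $x$. We use the Green formula (\cite{RY}, Section VII.3)
\begin{equation}\label{green}
\Ex^x\int_0^{\tau_a}\varphi(X_t)\,\dd t=2\int_a^\infty[s(x\wedge y)-s(a)]\,\varphi(y)\,\dd F_S(y),\qquad x\geq a,\ \varphi\geq0,
\end{equation}
and its mirror image for $x\leq a$. By the Markov property, if such an integral has mean at most $C$ from every starting point, then its second moment is at most $2C^2$.

For $I=[a,b]$, let $N(I)$ be the number of passages from one endpoint of $I$ to the other that are completed during $[0,T]$. The first lemma says that a trajectory with few passages is unlikely to match prescribed values of the EDF. Its bound depends neither on $S$ nor on $T$.

\begin{lemma}\label{L1}
For all $\alpha,\beta>0$, $0<\varrho\leq1/2$ and integers $k\geq1$,
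$$
\Pb_S\Big\{N(I)\leq k,\ |\hat F_T(a)-\alpha|\leq\varrho\alpha,\ |1-\hat F_T(b)-\beta|\leq\varrho\beta\Big\}\leq32k^3\varrho.
$$
\end{lemma}

{\bf Proof.} Let $Y_0$ be the time spent above $b$ before $\tau_b$. For $j\geq1$ let $Y_j$ be the time spent above $b$ during the $j$-th passage from $b$ to $a$. This passage begins at the first visit to $b$ after the end of the previous one. By the strong Markov property, $Y_0,Y_1,\ldots$ are independent. We first show that their distribution functions are concave on $[0,\infty)$.

By stationarity, for $z>0$,
$$
\Pb_S\{t<Y_0\leq t+z\}=\Pb_S\{X>b\text{ on all of }[z,z+t],\text{ but not on all of }[0,z]\}.
$$
This is nonincreasing in $t$, which proves the claim for $Y_0$.

For $j\geq1$ we use a spectral argument, well known for birth and death processes \cite{Ke}. Let $J=(b,b')$, $Y=\int_0^{\tau_a}1_J(X_t)\dd t$ and $v(x)=\Ex^xe^{-\lambda Y}$, $\lambda>0$. The kernel in \eqref{green} defines a bounded nonnegative self-adjoint operator $\mathbb G$ on $L_2(J,F_S)$. The Markov property gives Kac's equation $1-v=\lambda\mathbb Gv$ on $[b,b')$. At $x=b$ the kernel is constant, so the spectral theorem yields
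$$
1-v(b)=2[s(b)-s(a)]\,\lambda\,\langle1,(1+\lambda\mathbb G)^{-1}1\rangle=\int_{[0,\infty)}\frac{\lambda}{1+\lambda z}\,\mu(\dd z)
$$
with a finite positive measure $\mu$. Letting $\lambda\to\infty$ we get $\int z^{-1}\mu(\dd z)\leq1$. Hence
$$
v(b)=1-\int\frac{\mu(\dd z)}z+\int\frac1{1+\lambda z}\,\frac{\mu(\dd z)}z .
$$
So, from the starting point $b$, the law of $Y$ is a mixture of exponential laws and an atom at zero. Its distribution function is concave, and this persists as $b'\to\infty$.

Concavity implies
\begin{equation}\label{anti}
\Pb_S\{y\leq Y_i\leq y+z\}\leq z/y,\qquad y,z>0,\quad i\geq0.
\end{equation}
On the event of the lemma both $a$ and $b$ are visited before time $T$. Suppose that the last of these visits is to $a$. Then $T(1-\hat F_T(b))=Y_0+\dots+Y_j$ for some $1\leq j\leq k$. One of the summands is at least $\beta T/(2j+2)$. Given the others, it must lie in an interval of length $2\varrho\beta T$. By \eqref{anti}, this case has probability at most $\sum_{j=1}^k4(j+1)^2\varrho\leq16k^3\varrho$. If the last visit is to $b$, we argue in the same way with the time spent below $a$. \fin

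Put
$$
m=F_S(\,\cdot\,|I),\qquad \bar s=F_S(I)\,s,\qquad R=\bar s(b)-\bar s(a).
$$
By \eqref{green}, the mean time spent in $I$ before hitting a given endpoint is at most $2R$, from any starting point.

From now on we often consider sequences $T=T_n\to\infty$, $S=S_n$, $I=I_n$ and events $E=E_n$, omitting the index $n$.

\begin{lemma}\label{L2}
If
\begin{equation}\label{many}
\liminf\Pb_S(E)>0\quad\text{and}\quad\Pb_S\{E,\,N(I)\leq k\}\to0\quad\text{for every }k,
\end{equation}
then $R=o(T)$.
\end{lemma}

{\bf Proof.} The times spent in $I$ during successive round trips $a\to b\to a$ are i.i.d. By \eqref{green} their mean is $2R$ and their second moment is at most $32R^2$. If $N(I)>2k$, then $k$ round trips are completed by time $T$. So Chebyshev's inequality gives $\Pb_S\{N(I)>2k\}\leq32/k$ whenever $kR\geq T$. By \eqref{many}, for every large $k$ we therefore have $kR<T$ eventually. \fin

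We also need the usual martingale representation (cf. \cite{Kut04}), localized to $I$. Let $V$ be bounded, vanish outside $I$ and satisfy $\int V\dd m=0$. Put
$$
\Gamma(x)=\int_{-\infty}^xV\,\dd m,\qquad \chi(x)=2\int_{-\infty}^x\Gamma\,\dd\bar s,\qquad v^2=4\int_I\Gamma^2\,\dd\bar s .
$$
Then $\frac12\sigma^2\chi''+S\chi'=V$ almost everywhere. The It\^o formula and the Cauchy-Schwarz inequality give
\begin{equation}\label{mart}
\Big|\int_0^TV(X_t)\,\dd t-M_T\Big|\leq v\sqrt R,\qquad M_T=-\int_0^T(\sigma\chi')(X_t)\,\dd W_t .
\end{equation}
Here $\sigma\chi'$ is bounded, vanishes outside $I$, and $\int(\sigma\chi')^2\dd m=v^2$. In particular $\Ex_SM_T^2\leq v^2T$.

Take $V=\varphi-1_I\int\varphi\,\dd m$, where $\varphi\geq0$ is bounded and vanishes outside $I$. Then $|\Gamma|\leq\int\varphi\,\dd m$, and we obtain
\begin{equation}\label{lln}
\Ex_S\Big|\int\varphi\,\dd\hat F_T-\hat F_T(I)\int\varphi\,\dd m\Big|\leq2\Big(\sqrt{\frac RT}+\frac RT\Big)\int\varphi\,\dd m .
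\end{equation}

\section{GoF tests under arbitrary alternatives}

For a bounded function $V$ put
$$
\eta_T(V)=\sqrt T\int V\,\dd(\hat F_T-F_0),\qquad \Gamma_V(x)=\int_{-\infty}^x\Big(V-\int V\dd F_0\Big)\dd F_0 .
$$
The following condition concerns the hypothesis only. It is the condition $\Phi<\infty$ of \cite{K}.

\medskip
{\bf Condition ${\cal V}$.} $\displaystyle\int\min(F_0,1-F_0)^2\,\dd s_0<\infty$.
\medskip

Under this condition let $\eta(V)$ be the centered Gaussian family with covariance
$$
\Ex\,\eta(U)\eta(V)=4\int\Gamma_U\Gamma_V\,\dd s_0 .
$$
It is the limit of $\eta_T(V)$ under ${\mathscr H}_0$.

Suppose that the weights in \eqref{stat} are continuous and positive on the whole line, and let $D_T$ be any one of $K_T$, $\Delta_T^{1/2}$, $\delta_T^{1/2}$, $\gamma_T$. We use only two properties of $D_T$.

\begin{itemize}
\item[(D1)] $D_T=\sup_j|\eta_T(V_j)|$ for a fixed sequence of bounded, almost everywhere continuous functions $V_j$.
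\item[(D2)] For each $d$ there are constants $\alpha_T\to0$ such that $D_T\leq d$ implies $\|\hat F_T-F_0\|_\infty\leq\alpha_T$.
\end{itemize}

For $K_T$, property (D1) holds with indicators of half-lines. In the other cases it follows by duality, using a countable dense family of continuous compactly supported functions $\varphi$. For $\Delta_T^{1/2}$ take $V(y)=\int_y^\infty\varphi\,\dd x$ with $\int\varphi^2/(Hf_0)\,\dd x\leq1$. For $\delta_T^{1/2}$ and $\gamma_T$ take $V=\varphi$, with $\int\varphi^2/(hf_0)\,\dd x\leq1$ and $\int|\varphi|/g\,\dd x\leq1$ respectively. Property (D2) holds because convergence of probability laws to $F_0$ in any of these distances implies weak convergence, and $F_0$ is continuous.

Put $D=\sup_j|\eta(V_j)|$. Recall that every sequence of probability laws has a subsequence converging vaguely, that is, on continuous compactly supported functions, to a measure of mass at most one.

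\begin{proposition}\label{P1}
Let Condition ${\cal V}$ hold. Let $T_n\to\infty$ and let $S_n\in{\cal S}$ be any trends such that $F_{S_n}$ converges vaguely to a measure $\nu$. Define $c$ by $\nu=cF_0$ if $\nu$ is proportional to $F_0$, and put $c=0$ otherwise. Then for every $d\geq0$
$$
\limsup_{n\to\infty}\Pb_{S_n}\{D_{T_n}\leq d\}\leq c\,\Pb\{D\leq d\}.
$$
\end{proposition}

{\bf Proof.} Put $E=\{D_T\leq d\}$. Passing to a subsequence, we may suppose that $\Pb_S(E)$ converges to the upper limit in question, and that this limit is positive.

\medskip
{\it Step 1. The measure $\nu$.} Fix $I=[a,b]$. By (D2), Lemma \ref{L1} applies with $\alpha=F_0(a)$, $\beta=1-F_0(b)$ and $\varrho\to0$. This gives \eqref{many}, hence $R=o(T)$.

Apply \eqref{lln} to $\varphi=1_{[a,x]}$, $x\in I$. On $E$ the EDF is uniformly close to $F_0$, and $\Pb_S(E)$ is bounded away from zero. So the nonrandom numbers $m([a,x])$ converge to $F_0([a,x])/F_0(I)$. As $I$ is arbitrary, $\nu=cF_0$. Moreover $c>0$, because
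$$
F_S(I)=\Ex_S\hat F_T(I)\geq\Pb_S(E)\,(F_0(I)-2\alpha_T).
$$

{\it Step 2. A basis.} Let ${\cal C}$ be the space of compactly supported $C^1$ functions $e$ with $\int e\,\dd F_0=0$. The derivatives $\varphi=e'/s_0'$, $e\in{\cal C}$, are exactly the continuous compactly supported functions with
$$
\int\varphi\,\dd s_0=\int\varphi F_0\,\dd s_0=0 .
$$
A function in $L_2(\dd s_0)$ orthogonal to all of them is a linear combination of $1$ and $F_0$. It must vanish, because $s_0(\pm\infty)=\pm\infty$. We can therefore choose $e_1,e_2,\ldots\in{\cal C}$ such that the $e_i'/s_0'$ form an orthonormal basis of $L_2(\dd s_0)$.

Fix integers $k,l$ and form the column vectors $V=(V_1,\ldots,V_k)^\top$ and $e=(e_1,\ldots,e_l)^\top$. Subtracting constants, we suppose that $\int V\dd F_0=0$. Let
$$
A=2\int Ve^\top\dd F_0=-2\int\Gamma_V\,(e'/s_0')^\top\dd s_0 .
$$
By Parseval's identity,
\begin{equation}\label{pars}
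AA^\top\longrightarrow{\rm Cov}\,\eta(V)\qquad\text{as }l\to\infty .
\end{equation}
From now on $I=[a,b]$ contains the support of $e$ in its interior. We shift $s=s_S$ so that $s(a)=0$ and put $L=s(b)$. By Step 1, $L=R/F_S(I)=o(T)$.

\medskip
{\it Step 3. The Ray-Knight representation.} Fix $\kappa\in(0,1)$ and put $u=\kappa T/c$. The process $s(X)$ is a time-changed Wiener process. Its local time at $s(x)$ is the occupation density of $X$ at $x$ with respect to $F_S$. Let $\theta$ be the first time at which its local time at $0$ exceeds $u$. Then for bounded $\varphi$
$$
\int_{\tau_a}^\theta\varphi(X_t)\,\dd t=\int\varphi\;Q(s)\,\dd F_S ,
$$
where $Q(y)$ is the local time of $s(X)$ at $y$ accumulated between $\tau_a$ and $\theta$.

By the second Ray-Knight theorem (\cite{RY}, Section XI.2; \cite{MY}, Chapter 3), $(Q(y))_{y\geq0}$ and $(Q(-y))_{y\geq0}$ are independent squared Bessel processes of dimension zero started at $u$. That is, they solve $\dd Q=2\sqrt Q\,\dd w$. By the strong Markov property, the path before $\tau_a$, the field $Q$ and the path $X'_t=X_{\theta+t}$ are independent.

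Let $B(y)=\sqrt{Q(y)}-\sqrt u$ for $0\leq y\leq L$. Until it reaches $-\sqrt u/2$, this is a Wiener process with a drift bounded in absolute value by $u^{-1/2}$. A Wiener process reaches that level before time $L$ with probability at most $4L/u\to0$. So by Girsanov's theorem,
\begin{equation}\label{tv}
\text{the law of $B$ is within $o(1)$ of Wiener measure in total variation.}
\end{equation}
In particular $\sup|B|=o_{\Pb}(\sqrt T)$, and the time spent in $I$ between $\tau_a$ and $\theta$ is
$$
\int_IQ(s)\,\dd F_S=\kappa TF_0(I)+o_{\Pb}(T).
$$
The time spent in $I$ before $\tau_a$ has mean at most $2R=o(T)$. On $E$, the time spent in $I$ before $T$ is $TF_0(I)+o(T)$. Since $\kappa<1$, this gives the first of the relations
\begin{equation}\label{theta}
\Pb_S\{E,\ \theta>T\}\to0,\qquad \limsup\Pb_S\{\theta\leq T+2\sqrt T\}\leq c/\kappa .
\end{equation}
The second follows from Markov's inequality: by stationarity, the mean time spent in $I$ before $T+2\sqrt T$ is $cTF_0(I)+o(T)$.

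\medskip
{\it Step 4. An independent Gaussian term.} Define
\begin{align*}
\Theta(Q)&=\tau_a+\int Q(s)\,\dd F_S,\\
Z(Q)&=\frac1{\sqrt T}\Big[\int_0^{\tau_a}V(X_t)\,\dd t+\int V\,Q(s)\,\dd F_S+\int_0^{(T-\Theta(Q))_+}V(X'_t)\,\dd t\Big].
\end{align*}
Then $\theta=\Theta(Q)$, and $\eta_T(V)=Z(Q)$ on $\{\theta\leq T\}$.

Replace the law of $B$ by Wiener measure. Keep the other ingredients as they are, with $Q$ continued beyond $L$ as a squared Bessel process of dimension zero started at $(\sqrt u+B(L))^2$. By \eqref{tv}, this changes every probability by $o(1)$. Note that the other ingredients depend on $B$ only through $B(L)$.

Put $\tilde e=e\circ s^{-1}$. By vague convergence,
$$
J=\int_0^L\tilde e'\,\tilde e'^{\top}\dd y=\int\sigma^2e'e'^{\top}\dd F_S\longrightarrow c\int\sigma^2e'e'^{\top}\dd F_0=c\,{\rm Id}.
$$
Only integrals of fixed continuous functions appear here, which is why the roughness of $S$ plays no role. Set
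$$
\xi=J^{-1}\int_0^L\tilde e'\,\dd B\sim{\cal N}(0,J^{-1}),\qquad B^\circ=B-\tilde e^\top\xi .
$$
The Gaussian objects $\xi$ and $B^\circ$ are uncorrelated, and $B^\circ(L)=B(L)$. Let $Q^\circ=(\sqrt u+B^\circ)^2$ on $[0,L]$ and $Q^\circ=Q$ elsewhere. Then $\xi$ is independent of the pair $(\Theta(Q^\circ),Z(Q^\circ))$.

On $[0,L]$ we have $Q-Q^\circ=(2\sqrt u+B+B^\circ)\,\tilde e^\top\xi$. Hence, for bounded and almost everywhere continuous $\varphi$,
$$
\frac1{\sqrt T}\int\varphi\;(Q-Q^\circ)(s)\,\dd F_S=2\sqrt{\kappa c}\,\Big(\int\varphi\,e^\top\dd F_0\Big)\xi+o_{\Pb}(1).
$$
For $\varphi=1$ the main term vanishes by the definition of ${\cal C}$. So $\Theta(Q)-\Theta(Q^\circ)=o_{\Pb}(\sqrt T)$. Since $V$ is bounded, replacing $Q$ by $Q^\circ$ changes the integral of $V(X'_t)$ by $o_{\Pb}(\sqrt T)$ only. Therefore
$$
Z(Q)=Z(Q^\circ)+\sqrt{\kappa c}\,A\xi+o_{\Pb}(1).
$$

Let $|\cdot|$ be the maximum norm and let $d'>d$. Anderson's inequality \cite{An} states that $\Pb\{|z+\zeta|\leq d'\}\leq\Pb\{|\zeta|\leq d'\}$ for a centered Gaussian vector $\zeta$ and any nonrandom $z$. Using \eqref{theta} and conditioning on $(\Theta(Q^\circ),Z(Q^\circ))$, we get
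\begin{align*}
\Pb_S(E)&\leq\Pb\big\{\Theta(Q^\circ)\leq T+\sqrt T,\ |Z(Q^\circ)+\sqrt{\kappa c}\,A\xi|\leq d'\big\}+o(1)\\
&\leq\frac c\kappa\,\Pb\big\{|\sqrt{\kappa c}\,A\xi|\leq d'\big\}+o(1).
\end{align*}
The vector $\sqrt c\,\xi$ is asymptotically standard normal. Letting $n\to\infty$ and then $l\to\infty$, we obtain from \eqref{pars}
$$
\lim\Pb_S(E)\leq\frac c\kappa\,\Pb\Big\{\sqrt\kappa\,\max_{j\leq k}|\eta(V_j)|\leq d'\Big\}.
$$
It remains to let $\kappa\uparrow1$, $d'\downarrow d$ and $k\to\infty$. \fin

\section{Minimax power}

To fix the size of the test we need the limit theorem under the hypothesis.

\medskip
{\bf Condition ${\cal L}$.} {\it Condition ${\cal V}$ holds, $D<\infty$ almost surely, and $D_T\Longrightarrow D$ under ${\mathscr H}_0$. The threshold $d_\varepsilon$ satisfies $\Pb\{D>d_\varepsilon\}=\Pb\{D\geq d_\varepsilon\}=\varepsilon$.}
\medskip

Then $\psi_T=1_{\{D_T>d_\varepsilon\}}$ belongs to ${\cal K}_\varepsilon$. Sufficient conditions for this convergence are given in \cite{Neg}, \cite{VZ} and Chapter 4 of \cite{Kut04}. They cover both examples of Section 6 with unit weights. Define
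$$
\pi({\cal F}_q)=\sqrt3\,q,\qquad \pi({\cal F}_q^\infty)=q,\qquad \pi({\cal G}_r)=\pi({\cal S})=0 .
$$

\begin{proposition}\label{P2}
Let ${\cal A}$ be one of the sets ${\cal F}_q$, ${\cal F}_q^\infty$, ${\cal G}_r$, ${\cal S}$.

{\rm(a)} For every $T$ and every test $\phi$ with $\Ex_0\phi=\varepsilon$,
$$
\inf_{S\in{\cal A}}\Ex_S\phi\leq\varepsilon+(1-\varepsilon)\,\pi({\cal A}).
$$
This remains true if $S$ may differ from $S_0$ only on a bounded interval to the right of the median of $F_0$.

{\rm(b)} Under Condition ${\cal L}$,
$$
\lim_{T\to\infty}\inf_{S\in{\cal A}}\Ex_S\psi_T=\varepsilon+(1-\varepsilon)\,\pi({\cal A}).
$$

{\rm(c)} Under Condition ${\cal L}$, the test $\psi_T$ is uniformly consistent on every subset of ${\cal F}_q^\infty$ whose invariant laws form a tight family.
\end{proposition}

{\bf Proof.} (a) Take $p\in(\pi({\cal A}),1)$ and a point $y$. Let $w\geq0$ be a $C^1$ function with compact support in $(y,\infty)$ such that $\dd G=w\,\dd F_0$ is a probability law. Put
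\begin{equation}\label{mix}
S=S_0+\frac{\sigma^2}2\big[\ln(1-p+pw)\big]'.
\end{equation}
Then $S\in{\cal S}$ and $F_S=(1-p)F_0+pG$. On the event $\{\max_{t\leq T}X_t<y\}$ the measures $\Pb_S$ and $(1-p)\Pb_0$ coincide. Hence
\begin{equation}\label{hide}
\Ex_S(1-\phi)\geq(1-p)\Big(1-\Ex_0\phi-\Pb_0\big\{\max_{t\leq T}X_t\geq y\big\}\Big).
\end{equation}
As $G$ vanishes on $(-\infty,y]$,
\begin{equation}\label{dist}
\|F_S-F_0\|^2\geq p^2F_0(y)^3/3,\qquad \|F_S-F_0\|_\infty\geq pF_0(y).
\end{equation}
Also $\|f_S-f_0\|\to\infty$ when the support of $w$ shrinks to a point. So for all large $y$ we can take $S\in{\cal A}$. In \eqref{hide}, let $y\to\infty$ and then $p\downarrow\pi({\cal A})$.

(b) The upper bound follows from (a). For the lower bound, take any $T_n\to\infty$ and $S_n\in{\cal A}$. Pass to a subsequence along which $F_{S_n}$ converges vaguely and the numbers $F_{S_n}(0)$ converge. By Proposition \ref{P1}, the lower limit of the power is at least $1-c(1-\varepsilon)$. It remains to show that $p=1-c\geq\pi({\cal A})$.

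This is clear if $c=0$ or $\pi({\cal A})=0$. Otherwise $F_{S_n}(x)\to z+cF_0(x)$ locally uniformly, with some $z\in[0,p]$. Therefore
$$
\|F_{S_n}-F_0\|^2\longrightarrow\int_0^1(z-pt)^2\,\dd t=\frac{p^2}3-z(p-z)\leq\frac{p^2}3 .
$$
Further, $|z-pF_0|\leq p$. Using monotonicity outside a large interval we get $\limsup\|F_{S_n}-F_0\|_\infty\leq p$. This proves the claim for ${\cal F}_q$ and ${\cal F}_q^\infty$.

(c) By tightness every vague limit $\nu$ is a probability law. It differs from $F_0$, because weak convergence to $F_0$ implies uniform convergence. So $c=0$ in Proposition \ref{P1}. \fin

For ${\cal A}={\cal S}$, part (b) says that $\psi_T$ is asymptotically unbiased uniformly over all ergodic trends. Part (c) is a correct form of the uniform consistency statement of \cite{K} for ${\cal F}_q\subset{\cal F}_q^\infty$: tightness suffices, and no bound on mixing is needed.

\bigskip
{\bf Remark.} Part (a) applies to the one sided tests and one sided alternatives of \cite{K}. If the alternatives are started from $F_0$ instead of $F_S$, the factor $1-p$ in \eqref{hide} disappears and the bound becomes $\varepsilon$. So uniform consistency fails under this convention too.

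\section{Separation rates}

We now make the tightness in Proposition \ref{P2}(c) quantitative. Let $\omega$ be continuous, concave and nondecreasing on $[0,1]$, with $\omega(0)=0$ and $\omega(t)\geq2t$. Consider the alternatives
$$
{\cal A}_T=\big\{S\in{\cal F}_{q_T}:\ F_S\leq\omega(F_0),\quad1-F_S\leq\omega(1-F_0)\big\}.
$$
We call $\inf_{S\in{\cal A}_T}\Ex_S\phi_T$ the minimal power of a test $\phi_T$, with $\inf\emptyset=1$. Put
$$
\Psi(t)=F_0\{x:|s_0(x)|>t\},\qquad \rho_T=T^{-1/2}+\omega(\Psi(T)).
$$
Besides the Kolmogorov-Smirnov test we use a test which also rejects when a long interval is crossed too rarely:
$$
\psi_T^*=1_{\{K_T>d_\varepsilon\ \text{or}\ N(I_T)<\sqrt{L_T}\}},\qquad I_T=\{x:|s_0(x)|\leq T/L_T\}.
$$

\begin{proposition}\label{P3}
Let Condition ${\cal L}$ hold for $D_T=K_T$.

{\rm(a)} The minimal power of the test $1_{\{K_T>d_\varepsilon\}}$ tends to $1$ if $q_T/\omega(T^{-1/2})\to\infty$. It tends to $\varepsilon$ if $q_T/\omega(T^{-1/2})\to0$.

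{\rm(b)} Suppose also that $\Psi(t)\leq C\Psi(2t)$ for all $t>0$. If $q_T/\rho_T\to\infty$ and $L_T\to\infty$ slowly enough, then $\psi_T^*\in{\cal K}_\varepsilon$ and its minimal power tends to $1$. If $q_T/\rho_T\to0$, the minimal power of every test in ${\cal K}_\varepsilon$ is at most $\varepsilon+o(1)$.

Both parts remain true with ${\cal F}^\infty_{q_T}$ in place of ${\cal F}_{q_T}$.
\end{proposition}

{\bf Proof.} Since ${\cal F}_q\subset{\cal F}_q^\infty$, it is enough to prove consistency for the uniform norm and the negative statements for $\|\cdot\|$. We use repeatedly that $\omega(t)/t$ is nonincreasing.

\medskip
{\it Step 1. A bound on the distance.} Suppose that \eqref{many} holds along a sequence with $E\subset\{K_T\leq d\}$ and $F_0(I)\to1$. We claim that
\begin{equation}\label{root}
\|F_S-F_0\|_\infty\leq F_S(I^c)+F_0(I^c)+O(T^{-1/2}).
\end{equation}
Let $x\in I$ maximize $|m([a,x])-F_0([a,x])/F_0(I)|$, and put
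$$
V=1_{[a,x]}-m([a,x])\,1_I,\qquad z=\sqrt T\int V\dd F_0 .
$$
Conditioning a law on $I$ changes its distribution function by at most the mass of $I^c$. So it suffices to show that $z$ is bounded.

Suppose that $|z|\to\infty$ along a subsequence. Then $a<x<b$ and $v>0$ in \eqref{mart}. By Lemma \ref{L2}, $R=o(T)$. So \eqref{lln} with $\varphi=(\sigma\chi')^2$ shows that $\langle M\rangle_T/(v^2T)=1+o_{\Pb}(1)$ on $E$. Writing the martingale as a time-changed Wiener process, we find standard normal variables $\zeta$ such that
$$
\frac1{v\sqrt T}\int_0^TV(X_t)\,\dd t=\zeta+o_{\Pb}(1)\qquad\text{on }E.
$$
The left side equals $(z+\eta_T(V))/v$, and $|\eta_T(V)|\leq4d$ on $E$. Thus
$$
\Pb_S(E)\leq\Pb\big\{|\zeta-z/v|\leq4d/v+o(1)\big\}+o(1).
$$
The right side tends to zero along subsequences where $v\to\infty$, and also along those where $v$ is bounded. This contradicts \eqref{many} and proves \eqref{root}.

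\medskip
{\it Step 2. Consistency.} Suppose that the acceptance event $E$ has probability bounded away from zero along some sequence $S\in{\cal A}_T$.

For (a), choose $L_T\to\infty$ with $L_T\,\omega(T^{-1/2})=o(q_T)$. Define $I$ by $F_0(a)=1-F_0(b)=L_T/\sqrt T$, which tends to zero. Lemma \ref{L1} with $\varrho=d_\varepsilon/L_T$ gives \eqref{many}. Then \eqref{root} gives $q_T=O(L_T\,\omega(T^{-1/2}))$, a contradiction.

For (b), the doubling condition allows us to take $L_T\to\infty$ so slowly that $T/L_T\to\infty$ and $\omega(\Psi(T/L_T))=o(q_T)$. Now \eqref{many} holds for $I_T$ by the definition of the test. So \eqref{root} gives
$$
q_T\leq3\,\omega(\Psi(T/L_T))+O(T^{-1/2})=o(q_T),
$$
again a contradiction. To check the size, note that by \eqref{green} a round trip between the endpoints of $I_T$ has mean duration $4T/L_T$ under ${\mathscr H}_0$. This also bounds the mean time from $0$ to an endpoint. Hence $\lceil\sqrt{L_T}\,\rceil$ passages are completed by time $\tau_0+O_{\Pb}(T/\sqrt{L_T})=o_{\Pb}(T)$, and $\psi_T^*\in{\cal K}_\varepsilon$.

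\medskip
{\it Step 3. Two observations.} Let $y=y_T\to\infty$ satisfy
\begin{equation}\label{y}
q_T=o\big(\omega(1-F_0(y))\big),
\end{equation}
and define $y'$ by $1-F_0(y')=(1-F_0(y))/2$. Suppose that $F_S\leq F_0+2q_TG$ as measures, where $G$ is a probability law on $(y,y')$. Then the tail conditions of ${\cal A}_T$ hold for large $T$. Indeed,
\begin{align*}
1-F_S(x)&\leq1-F_0(x)+2q_T1_{\{x<y'\}}\leq\omega(1-F_0(x)),\\
F_S(x)&\leq F_0(x)+2q_T1_{\{x>y\}}\leq2F_0(x).
\end{align*}

Next, for any $S\in{\cal S}$ and $0<x<y$,
\begin{equation}\label{max}
\Pb_S\big\{\max_{t\leq T}X_t\geq y\big\}\leq1-F_S(x)+\frac{s_S(x)+T/2}{s_S(y)} .
\end{equation}
To see this, apply Tanaka's formula to the positive part of $s_S(X_t)$ on $\{X_0\leq x\}$ and stop at $\tau_y\wedge T$. By stationarity and Fatou's lemma, the local time of $s_S(X)$ at $0$ up to time $T$ has mean at most $T$.

\medskip
{\it Step 4. The negative statement in {\rm(b)}.} By passing to subsequences it suffices to treat two cases.

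If $q_T=o(T^{-1/2})$, use \eqref{mix} with a fixed $w$ and $p=q_T/\|G-F_0\|$. For large $T$ we have $f_S\leq2f_0$, so $S\in{\cal A}_T$. By Girsanov's theorem the Kullback-Leibler divergence between $\Pb_0$ and $\Pb_S$ on $[0,T]$ is $O(p^2(1+T))\to0$.

If $q_T=o(\omega(\Psi(T)))$, the doubling condition gives $L_T\to\infty$ with $q_T=o(\omega(\Psi(L_TT)))$. One of the half-lines $\{\pm s_0>L_TT\}$ has $F_0$-measure at least $\Psi(L_TT)/2$. By symmetry, let it be the right one. Define $y$ by $s_0(y)=L_TT$, so that \eqref{y} holds. Use \eqref{mix} with $p=2q_T$ and $w$ supported in $(y,y')$. Then $S\in{\cal A}_T$ for large $T$, by Step 3 and \eqref{dist}. By \eqref{hide} and \eqref{max}, the power at $S$ is at most $\varepsilon+o(1)$.

\medskip
{\it Step 5. The negative statement in {\rm(a)}.} Choose $y$ satisfying \eqref{y} and $1-F_0(y)=o(T^{-1/2})$. We put a barrier just above $y$ and hide mass behind it.

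Take $y_1\in(y,y')$ with $F_0([y,y_1])=o(q_T)$. Let $\varphi$ be a $C^1$ function with $0<\varphi\leq1$, equal to $1$ outside $(y,y_1)$. The trend $S_1=S_0+\frac12\sigma^2(\ln\varphi)'$ has invariant density proportional to $\varphi f_0$. We take $\varphi$ so small on a subinterval that $s_{S_1}(y_1)\geq T^2$.

Now apply the construction \eqref{mix} to $S_1$ in place of $S_0$, with $p=2q_T$ and $w$ supported in $(y_1,y')$. We have $\|F_{S_1}-F_0\|_\infty=o(q_T)$ and, for large $T$, $(1-p)f_{S_1}\leq f_0$. Hence the resulting $S$ belongs to ${\cal A}_T$ as in Step 4. By \eqref{max} for $S_1$ and $y_1$, the total variation distance between $\Pb_S$ and $\Pb_{S_1}$ on $[0,T]$ tends to zero.

Delete from the trajectory the time spent above $y$. Under $S_0$ and under $S_1$ this gives the same diffusion reflected at $y$, with initial laws differing by $o(1)$ in total variation. In both cases the mean time deleted from $[0,T]$ is at most $T(1-F_0(y))=o(\sqrt T)$. So in both cases $K_T$ differs by $o_{\Pb}(1)$ from the same statistic computed for the reflected process. Therefore $\Pb_S\{K_T>d_\varepsilon\}\to\varepsilon$. By Proposition \ref{P2}(b) with ${\cal A}={\cal S}$, the minimal power cannot have a smaller limit point. \fin

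\section{Examples}

We take the two models considered in \cite{K}, with constant $\sigma$ and $\lambda>0$, and the envelope $\omega(t)=2t^\alpha$, $0<\alpha\leq1$. In both, the separation rate of the Kolmogorov-Smirnov test is $T^{-\alpha/2}$.

\medskip
{\it Example 1.} {\bf Ornstein-Uhlenbeck process.} Let $S_0(x)=-\lambda x$. As $x\to\infty$,
$$
s_0(x)\asymp x^{-1}e^{\lambda x^2/\sigma^2},\qquad 1-F_0(x)\asymp x^{-1}e^{-\lambda x^2/\sigma^2}.
$$
So $\Psi(t)\asymp(t\ln t)^{-1}$, and the minimax rate is $T^{-1/2}+(T\ln T)^{-\alpha}$. The Kolmogorov-Smirnov test is rate optimal only for $\alpha=1$.

\medskip
{\it Example 2.} {\bf Simple switching process.} Let $S_0(x)=-\lambda\,\sgn(x)$. Then $\Psi(t)\asymp t^{-1}$, and the minimax rate is $T^{-\min(\alpha,1/2)}$. For $\alpha\leq1/2$, the critical observation time for detecting a distance $q$ is of order $q^{-1/\alpha}$ for the best test and $q^{-2/\alpha}$ for the Kolmogorov-Smirnov test.

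\medskip
In these examples the bound of Proposition \ref{P2}(a) for ${\cal F}_q$ needs no large trends. Put $S=0$ on $[y,z]$, $y>0$, and $S=S_0$ elsewhere. For a suitable $z$ we get $F_S=(1-p)F_0$ on $(-\infty,y]$, so \eqref{hide} and \eqref{dist} hold. For instance, with $\varepsilon=0.05$ and $q=0.1$, no test can guarantee power $0.22$, however long the observation, even among trends with $|S|\leq|S_0|$.

\section{Discussion}

For a fixed trend, stationarity is usually a matter of convenience. For uniform statements the initial law matters. A process started far away can sweep through the line at just the right speed and fit $F_0$ better than the hypothetical process does.

\begin{proposition}\label{P4}
For every $q<1/\sqrt3$ and all large $T$ there are trends $S_T\in{\cal F}_q$ and nonrandom initial points such that $K_T\to0$ in probability. The power of the test $1_{\{K_T>d\}}$, $d>0$, then tends to zero.
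\end{proposition}

{\bf Proof.} Let $n=\lceil T^2\rceil$ and $F_0(x_i)=i/(n+2)$ for $1\leq i\leq n+1$. Start the process at $x_1$. Between $\tau_{x_i}$ and $\tau_{x_{i+1}}$, let $U_i$ be the time spent above $x_i$ and $U_i'$ the time spent below $x_i$. By the mirror image of \eqref{green}, the mean occupation density of this passage at $y<x_{i+1}$ is
\begin{equation}\label{occ}
\frac2{\sigma(y)^2}\int_{y\vee x_i}^{x_{i+1}}\exp\Big\{-2\int_y^z\frac{S(x)}{\sigma(x)^2}\,\dd x\Big\}\,\dd z .
\end{equation}
First put $S=k_i\sigma^2$ on $[x_i,x_{i+1})$, $i\leq n$, and $S=S_0$ elsewhere. By continuity we can choose real constants $k_i$ with $\Ex U_i=T/n$.

Then add $\lambda^2\sigma^2$ to $S$ on each interval $[x_i-1/\lambda,x_i)$, $i\leq n$. This can only decrease \eqref{occ}. As $\lambda\to\infty$, \eqref{occ} tends to zero for $y<x_i$ and to its former value for $y>x_i$. By dominated convergence we can fix $\lambda$ so that
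$$
\sum_{i=1}^n\big(|\Ex U_i-T/n|+\Ex U_i'\big)\leq1,\qquad F_S(x_n)\leq1/n .
$$
The second inequality gives $S\in{\cal F}_q$ for large $T$.

The $U_i$ are independent and $\Ex U_i^2\leq2(T/n)^2$. By Kolmogorov's inequality, the time spent below $x_j$ before $\tau_{x_{n+1}}$ is $(j-1)T/n+O_{\Pb}(1)$, uniformly in $j\leq n+1$. In particular $\tau_{x_{n+1}}=T+O_{\Pb}(1)$. By monotonicity between the points $x_j$, we get $\|\hat F_T-F_0\|_\infty=O_{\Pb}(1/T)$. \fin

Our thresholds are quantiles of the true limit $D$ and may depend on the model. We have not used the distribution free limits proposed in \cite{K}. They rest on identifying the limit of $\sqrt T(\hat f_T-f_0)/(2f_0)$ with a process $W(\Phi(x))$, where $\dd\Phi=(2F_0-1)\,\dd s_0$. The two processes have equal variances, but the increments of the first have variance $\dd s_0$, so their laws differ.

Propositions \ref{P1} and \ref{P2}(b,c) do not cover weights that vanish on a half-line, because (D2) then fails. Their proofs are also one-dimensional, since they use crossings and local times. We do not know the corresponding results for composite basic hypotheses or for multidimensional diffusions.

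\end{document}
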